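\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Dwell Time and Event Rate in Fully Distributed Consensus of Agents with Unknown Triangular Lipschitz Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns fully distributed consensus when agents communicate and update their inputs only at discrete instants. Cheng, Lv, Li and Duan solved this problem for known linear agents, with asymptotic convergence and no Zeno behavior. Here the identical agents have a known stabilizable linear part and an unknown globally Lipschitz nonlinearity of triangular form, whose Lipschitz constant $L$ is also unknown. We assume state feedback, a common clock and ideal links. For any prescribed $\rho\in(0,\infty]$, we construct a self-triggered protocol that achieves exponential consensus on every fixed strongly connected graph. It has at most $\rho$ event instants per unit time in the long run, and distinct event instants of the network are at least $c\bar L^{-1}e^{-C\bar L/\rho}$ apart, where $\bar L=\max\{1,L\}$. The constants do not depend on the network or the initial states. For large $L$, no deterministic protocol can guarantee a network-wide separation of $10/L$, and for self-triggered protocols the exponential factor is also necessary, up to the constants. On leader-follower graphs the guarantees persist if a bound on $L$ is known. Without one, a self-triggered protocol with a positive dwell time on all such graphs exists exactly when $\operatorname{rank}[B,AB]=\operatorname{rank}B$.
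\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}
A networked agent must talk to its neighbors and drive its actuator, and it can do neither arbitrarily often. Hardware needs time between two operations, which calls for a positive dwell time. Energy and wear limit the number of operations, which calls for a low event rate. Meanwhile, the designer rarely knows the network and has only an approximate model of the agents.

Cheng, Lv, Li and Duan \cite{CLLD} formulated the problem of fully distributed consensus with discrete communication and control (FDCDCC). We ask which dwell times and event rates are attainable in this problem when neither the graph nor the size of the model error is known.

\subsection{Literature Review}
Adaptive gains remove Laplacian eigenvalues from the design of event-triggered protocols for linear agents; see \cite{ChengLi} for undirected graphs and \cite{LSTK} for directed graphs. In those works the inputs vary continuously. The closest work to ours is \cite{CLLD}, where the inputs are piecewise constant. Its Theorems 1 and 2 give asymptotic consensus without Zeno behavior on undirected connected graphs, and its Theorems 3 and 6 treat strongly connected and leader-follower graphs. No dwell time is guaranteed there, and Section \ref{s6} shows that the event count can grow exponentially.

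Positive inter-event times are known in other settings. They can be chosen locally for single integrators \cite{BN}. For linear agents they are obtained in \cite{Garcia} with model-based predictors and graph-dependent gains, and distributed observers are treated in \cite{LLL}. For nonlinear agents, \cite{Marchand} proves either exact convergence without excluding Zeno behavior, or practical convergence. Sampled-data designs such as \cite{Wen} choose the period from the graph and the Lipschitz constant.

For a single plant, the sampling period can be adapted to unknown dynamics \cite{IT}. Xue and Guo \cite{XG} showed that periodic sampled-data feedback cannot stabilize all scalar plants with Lipschitz constant $L$ when the period is a large multiple of $1/L$.

\subsection{Main Contribution}
Theorems \ref{thm1} and \ref{thm2} solve the FDCDCC problem on fixed strongly connected graphs, by state feedback and with a common clock. Using a different protocol, they strengthen the guarantees of Theorems 1--3 of \cite{CLLD} in four ways.
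\begin{itemize}
\item The agents may share an unknown triangular, globally Lipschitz nonlinearity with an unknown constant $L$.
\item Convergence is exponential, at a rate independent of the graph.
\item There is a positive dwell time, bounded below independently of the graph, the number of agents and the initial states.
\item The event rate stays below any prescribed value, however large $L$ is.
\end{itemize}
We know of no earlier protocol that gives exact consensus and a positive dwell time when both the graph and $L$ are unknown.

Theorem \ref{thm3} shows that, for large $L$, the resulting trade-off between network-wide dwell time and event rate is optimal up to constants among self-triggered protocols. Without a rate constraint, the order $1/L$ is optimal among all deterministic protocols. Theorems \ref{thm4} and \ref{thm5} treat leader-follower graphs.

Several ingredients are borrowed. They are tree construction by flooding a maximum \cite{Lynch}, simultaneous sampling at both ends of an edge \cite{XMC}, high-gain scaling of triangular systems \cite{QD}, and switching controllers when a decay test fails \cite{FB}. We combine them with short bursts of deadbeat corrections, and with a test that the network and the initial states alone can never cause to fail.

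\subsection{Organization of the Paper}
Section \ref{s2} states the problem. Section \ref{s3} gives the protocol, and Section \ref{s4} the matching limitations. Section \ref{s5} treats leader-follower graphs. Section \ref{s6} contains examples and discussions, and Section \ref{s7} concludes. The technical lemmas are in the appendices.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\operatorname{im}X$ is the range of $X$. All projections are orthogonal. We set $1/\infty=0$.

\section{Problem Formulation}\label{s2}
Consider $N\ge2$ agents
\begin{equation}\label{model}
\dot x_i=Ax_i+Bu_i+f(t,x_i),\quad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbf R^n$ and $u_i\in\mathbf R^p$. The pair $(A,B)$ is known and stabilizable, and $B\ne0$. Fix $0<\lambda<\mu$ such that $(A+\mu I,B)$ is stabilizable. For a controllable pair, $\lambda$ is arbitrary.

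Put $\mathcal R_0=\{0\}$ and $\mathcal R_m=\operatorname{im}[B,AB,\dots,A^{m-1}B]$. Let $\nu\ge1$ be the least integer with $\mathcal R_\nu=\mathcal R_{\nu+1}$. For $1\le m\le\nu$, let $P_m$ project onto $\mathcal R_m\cap\mathcal R_{m-1}^\perp$, and let $Q_m$ project onto $\mathcal R_{m-1}^\perp$. Let $P_{\rm u}$ project onto $\mathcal R_\nu^\perp$.

The class $\mathcal F_L$ consists of the maps $f:[0,\infty)\times\mathbf R^n\to\mathcal R_\nu$ that are measurable in $t$, have $f(\cdot,0)$ locally bounded, and satisfy
\begin{equation}\label{class}
\begin{aligned}
&\|f(t,x)-f(t,y)\|\le L\|x-y\|,\\
&x-y\in\mathcal R_m\ \Rightarrow\ f(t,x)-f(t,y)\in\mathcal R_m
\end{aligned}
\end{equation}
for all $t,x,y,m$. The second line is what we mean by triangular. It holds for every matched $f$, that is, one with values in $\operatorname{im}B$. For a chain of integrators it describes the strict-feedback form. The agents know only that $f\in\mathcal F=\bigcup_{L\ge0}\mathcal F_L$. The model of \cite{CLLD} is the case $f=0$.

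The communication graph is fixed and directed. Agent $j$ is a neighbor of agent $i$ if $i$ receives the broadcasts of $j$. Messages arrive at once and without error. Each agent measures its own state and reads the time $t$.

A \emph{protocol} gives each agent a deterministic causal rule that computes its input and messages from its own state history and the messages received. It is \emph{fully distributed} if the rules use no information about the graph, including $N$. We consider only well-posed protocols. This means that for each admissible $f$ the closed loop has exactly one solution, called a run, on every interval starting at $0$. Moreover, the run on $[0,t]$, including the inputs and messages at $t$, depends only on $f$ restricted to $[0,t)$.

The \emph{event instants} $0=T_0<T_1<\cdots$ are the initial time and the times at which some agent broadcasts or updates its input. All inputs are constant on each $[T_k,T_{k+1})$. The \emph{dwell time} and the \emph{event rate} of a run are, respectively,
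\[
\inf_k\,(T_{k+1}-T_k),\qquad \limsup_{t\to\infty}\frac{\#\{k:T_k\le t\}}{t}.
\]
Both are network-wide quantities, so they also bound the inter-event times and the event rate of each agent. A protocol is \emph{self-triggered} if the agents fix their event times in advance, at event instants, so that $T_{k+1}$ is determined by the run on $[0,T_k]$. Consensus means $x_i-x_j\to0$ for all $i,j$.

The difference $\xi=x_i-x_j$ of two agents obeys
\begin{equation}\label{pair}
\begin{aligned}
&\dot\xi=A\xi+Bu_i-Bu_j+g,\\
&P_{\rm u}g=0,\quad \|P_mg\|\le L\|Q_m\xi\|,\quad 1\le m\le\nu,
\end{aligned}
\end{equation}
where $g=f(t,x_i)-f(t,x_j)$. Indeed, $x_i-(x_j+Q_m\xi)\in\mathcal R_{m-1}$, so \eqref{class} gives $P_mf(t,x_i)=P_mf(t,x_j+Q_m\xi)$. Also, $P_{\rm u}\xi$ evolves by the uncontrollable modes of $A$ alone. Hence
\begin{equation}\label{unc}
\|P_{\rm u}\xi(t)\|\le a_0e^{-\mu(t-s)}\|P_{\rm u}\xi(s)\|,\quad t\ge s,
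\end{equation}
with $a_0$ depending only on $A,B,\mu$.

\section{FDCDCC for Strongly Connected Graphs}\label{s3}
This section covers, in particular, all undirected connected graphs.

Fix the desired event rate $\rho\in(0,\infty]$. Time is divided into rounds $[kh,(k+1)h)$, where
\[
h=\max\{1,\lceil4\nu^2/\rho\rceil\}.
\]
Appendix A supplies two objects that depend only on $A,B,\mu$. One is a deadbeat gain $F(s)$, $0\le s<\nu$, which is constant between consecutive integers. The other is a power of two $a\ge2$.

A \emph{level} $d=0,1,2,\dots$ stands for the guess $L\le\ell_d=2^d$. Define
\begin{equation}\label{par}
\begin{aligned}
q_d&=\lceil2\nu^2(1+a\ell_d/\rho)\rceil,\qquad \delta_d=\frac{2^{-q_d}}{a\ell_d},\\
r_d&=\nu-1+\lceil\nu a\ell_dh/q_d\rceil.
\end{aligned}
\end{equation}
A round at level $d$ begins with $r_d$ blocks of length $\nu\delta_d$ and is idle afterwards. By Lemma \ref{lemround}, the blocks fit into the round. Let $\kappa_d$ be the constant $\kappa$ of that lemma for $(\ell,q)=(\ell_d,q_d)$. Finally, put
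\[
S_\delta=\sum_{m=1}^\nu\delta^{1-m}P_m.
\]

In round $k$, agent $i$ has a level $d_i[k]$, a tag $s_i[k]$, and possibly a parent. Initially $d_i[0]=0$, $s_i[0]=x_i(0)$, and there is no parent. Tags are ordered lexicographically. Round $k$ proceeds as follows.

\emph{Step 1 (communication).} With $d=d_i[k]$, agent $i$ broadcasts its state at the instants
\[
kh+l\nu\delta_d,\quad l=0,\dots,r_d-1.
\]
The first of these messages also carries $d_i[k]$, $s_i[k]$ and, for $k\ge1$, the number
\[
U_i[k]=\int_{(k-1)h}^{kh}\|Bu_i\|\,dt.
\]

\emph{Step 2 (adaptation).} If agent $i$ had a parent $j$ in round $k-1$, it sets $d=d_j[k-1]$ and $\xi=x_i-x_j$, and tests whether
\begin{equation}\label{test}
\begin{aligned}
\|\xi(kh)\|\le{}&e^{-\mu h}\|\xi(kh-h)\|\\
&+\kappa_d\big(\|P_{\rm u}\xi(kh-h)\|+U_j[k]\big).
\end{aligned}
\end{equation}
Every agent sets $d_i[k+1]$ to the maximum of $d_i[k]$, the levels just received and, if it made a test that failed, $d+1$.

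\emph{Step 3 (choice of parent).} The tag $s_i[k+1]$ is the maximum of $s_i[k]$ and the tags just received. If it exceeds $s_i[k]$, a neighbor that sent it becomes the parent, starting with the present round.

\emph{Step 4 (control).} An agent without a parent applies $u_i=0$. An agent with parent $j$ sets $\delta=\delta_{d_j[k]}$. At each broadcast instant $t'$ of $j$, it samples its own state and applies
\begin{equation}\label{control}
u_i(t)=\frac1\delta F\Big(\frac{t-t'}\delta\Big)S_\delta\big(x_i(t')-x_j(t')\big)
\end{equation}
for $t'\le t<t'+\nu\delta$. After the last block it applies $u_i=0$.

\begin{remark}
The protocol is fully distributed and self-triggered, and it uses neither $f$ nor $L$. A message contains at most $2n+2$ numbers. Each round has finitely many events, so the run exists for all $t\ge0$.
\end{remark}

We first prove consensus. Write $\bar L=\max\{1,L\}$ and $d^*=\lceil\log_2\bar L\rceil$.

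\begin{thm}\label{thm1}
Let the graph be strongly connected and let $f\in\mathcal F_L$. Under Steps 1--4, no level exceeds $d^*$. There is a solution $x^*$ of $\dot x^*=Ax^*+f(t,x^*)$, starting from the initial state of one of the agents, such that
\[
\|x_i(t)-x^*(t)\|+\|u_i(t)\|=O(e^{-\lambda t})
\]
for every $i$.
\end{thm}

\begin{pf}
By Lemma \ref{lemround}, the test \eqref{test} cannot fail when $\ell_d\ge L$. A failure therefore creates a level $d+1\le d^*$, and no level exceeds $d^*$.

Levels are nondecreasing integers, so they are eventually constant. Since $d_i[k+1]\ge d_j[k]$ for each neighbor $j$ of $i$, strong connectivity makes the final levels equal. Call this level $d_\infty$. A failed test at level $d_\infty$ would create the level $d_\infty+1$. Hence \eqref{test} holds with $d=d_\infty$ for all large $k$, even if $\ell_{d_\infty}<L$.

Let $s^*$ be the largest initial tag. The agents that start with $s^*$ never get a parent. They have the same initial state and zero input, so they share one trajectory $x^*$. Every other agent eventually receives $s^*$. At that moment it takes as its final parent an agent that acquired $s^*$ earlier. Thus each chain of final parents ends at an agent on $x^*$.

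We show by induction along these chains that $u_i$ and $x_i-x^*$ are $O(t^\alpha e^{-\mu t})$ for some $\alpha\ge0$. Suppose this holds for the final parent $j$ of $i$, and put $\xi=x_i-x_j$. By \eqref{unc} and \eqref{test},
\[
\|\xi(kh)\|\le e^{-\mu h}\|\xi(kh-h)\|+O(k^\alpha e^{-\mu kh}).
\]
Hence $\xi(kh)=O(k^{\alpha+1}e^{-\mu kh})$. Estimate \eqref{inter} of Lemma \ref{lemround}, which holds for every $L$, extends this bound to $\xi$ and $u_i$ throughout each round. This completes the induction, and the claim follows from $\lambda<\mu$.
\hfill$\blacksquare$
\end{pf}

\begin{remark}
The term $U_j[k]$ accounts for all the influence that the rest of the network has on the pair $(i,j)$ during a round. A failed test therefore proves that $L>\ell_d$. This is why $d^*$ depends on $L$ alone. The constant hidden in $O(e^{-\lambda t})$ does depend on the run.
\end{remark}

The next result replaces the exclusion of Zeno behavior by explicit bounds.

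\begin{thm}\label{thm2}
Under the conditions of Theorem \ref{thm1}, each agent makes at most $\rho h$ broadcasts and at most $\rho h$ updates in every round. The event rate is at most $\rho$, and the dwell time is at least
\begin{equation}\label{dwell}
\frac c{\bar L}\exp\Big(-\frac{C\bar L}\rho\Big),
\end{equation}
where $c=2^{-2\nu^2-2}/a$ and $C=4\nu^2a\ln2$ depend only on $A,B,\mu$.
\end{thm}

\begin{pf}
The events that level $d$ produces in round $k$ lie among the instants $kh+l\delta_d$, $0\le l\le\nu r_d$. By \eqref{par}, their number is at most
\[
\nu r_d+1\le\nu^2+1+\frac{\nu^2a\ell_dh}{q_d}\le2\nu^2+\frac{\rho h}2\le\rho h.
\]
In one round an agent broadcasts at a single level and updates at a single level, which gives the first claim. Eventually all agents have the same level, which gives the second.

The numbers $\delta_d$ are decreasing negative powers of two, and $h$ is an integer. So every event instant is a multiple of $\delta_{d^*}$. Since $\ell_{d^*}\le2\bar L$ and
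\[
q_{d^*}\le2\nu^2+1+4\nu^2a\bar L/\rho,
\]
the number $\delta_{d^*}$ is at least \eqref{dwell}.
\hfill$\blacksquare$
\end{pf}

\section{Limitations on Dwell Time and Event Rate}\label{s4}
We now show that both factors in \eqref{dwell} are needed. In this section the protocol may know the graph and $L$, and its messages are unrestricted.

\begin{thm}\label{thm3}
Let $L>0$ and $L\ge7\|A\|$. Fix any graph and initial states with $x_1(0)\ne x_2(0)$. Suppose that, for every $f\in\mathcal F_L$, a protocol achieves consensus with dwell time at least $\tau>0$. Then
\[
\tau<10/L.
\]
If, in addition, the protocol is self-triggered and its event rate is always at most $\rho\in(0,\infty)$, then
\begin{equation}\label{lower}
\tau\le\frac{e^{10}}L\exp\Big(-\frac L{2\rho}\Big).
\end{equation}
\end{thm}

\begin{pf}
Put $M=L-\|A\|\ge6L/7$ and $\xi=x_1-x_2$. We construct $f(t,x)=G(t)x$ one inter-event interval at a time.

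Suppose $G$ is fixed on $[0,T_k)$. This fixes $\xi(T_k)$ and $b=B(u_1-u_2)(T_k)$. Lemma \ref{lemplan} in Appendix B provides plans $(\zeta,g)$ that start from $\xi(T_k)$ with this $b$. Given a plan, shifted to start at $T_k$, set
\[
G=g\zeta^T/\|\zeta\|^2,
\]
with $G=0$ where $\zeta=0$. Then $\|G\|\le L$ and $\operatorname{im}G\subset\operatorname{im}B$, so $f\in\mathcal F_L$. Up to the next event instant $T_{k+1}$ of the resulting run, $\xi$ and $\zeta$ solve the same linear equation and so coincide. Keep $G$ on $[T_k,T_{k+1})$ and repeat. By causality, later choices do not change the run on $[0,T_{k+1}]$.

Suppose $\tau\ge10/L$. Then $\tau>8/M$, and we always use plan (a) of the lemma. If there is a last event, $\xi$ is unbounded. Otherwise $\|\xi(T_k)\|$ is nondecreasing. Both cases contradict consensus, so $\tau<10/L$.

Now let the protocol be self-triggered. Then $\Delta=T_{k+1}-T_k$ is known before the plan is chosen. Use plan (a) if $\Delta\ge8/M$, and plan (b) otherwise. As before, $\Delta=\infty$ contradicts consensus. Since $M\tau<32$, both plans give
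\[
\|\xi(T_{k+1})\|\ge\theta e^{3M\Delta/4}\|\xi(T_k)\|,\quad \theta=\frac{M\tau}{32e^6}<1.
\]
Therefore $\|\xi(T_k)\|\ge\theta^ke^{3MT_k/4}\|\xi(0)\|$. As $\limsup k/T_k\le\rho$, consensus forces $\rho\ln(1/\theta)\ge3M/4$, that is,
\[
\tau\le32e^6M^{-1}e^{-3M/(4\rho)}.
\]
With $M\ge6L/7$, this implies \eqref{lower}.
\hfill$\blacksquare$
\end{pf}

\begin{remark}
For $L\ge\max\{1,7\|A\|\}$, the bounds \eqref{dwell} and \eqref{lower} differ only in their two constants. Up to these constants, a self-triggered protocol gains nothing from knowing the graph or $L$. The bound $\tau<10/L$ is a network counterpart of the limitation in \cite{XG}, and it allows event-triggered updates.
\end{remark}

\section{FDCDCC for Leader-Follower Graphs}\label{s5}
In a \emph{leader-follower graph}, agent 1 has no neighbors, applies $u_1=0$, and is the root of a directed spanning tree. A failed test can no longer be reported to the leader.

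\subsection{The Solvable Cases}
Give the agent without neighbors the tag $\infty$, larger than every other tag. Consider three variants of Steps 1--4.
\begin{itemize}
\item[(V1)] If a bound $L\le L_0$ is known, all agents start at level $\lceil\log_2\max\{1,L_0\}\rceil$.
\item[(V2)] If $\nu=1$, take $q_d=a\ell_dh$ in \eqref{par}. Each follower uses its own level, in place of its parent's, in \eqref{test} and \eqref{control}.
\item[(V3)] Let $\omega(t)>0$ be any nonincreasing function tending to zero. Omit Step 2, and give all agents the level $d[k]$ in round $k$. Here $d[k]$ is nondecreasing and tends to infinity so slowly that $\kappa_{d[k]}\le k$ and $\delta_{d[k]}\ge\omega(kh)$ for all large $k$.
\end{itemize}

\begin{thm}\label{thm4}
On every leader-follower graph and for $f\in\mathcal F_L$, each variant, under its stated condition, gives $\|x_i-x_1\|+\|u_i\|=O(e^{-\lambda t})$. Each agent makes at most $\rho h$ broadcasts and $\rho h$ updates per round. Moreover:
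\begin{itemize}
\item under (V1), Theorem \ref{thm2} holds with $L_0$ in place of $L$;
\item under (V2), the dwell time has a positive lower bound depending only on $A,B,\mu,\rho,L$;
\item under (V3), $T_{k+1}-T_k\ge\omega(T_k)$ for all large $k$.
\end{itemize}
\end{thm}

\begin{pf}
As in Theorem \ref{thm1}, the final parents form a tree, now rooted at the leader. Under (V1) no test fails and all levels stay equal, so the proofs of Theorems \ref{thm1} and \ref{thm2} apply.

Under (V2) we have $r_d=1$. All broadcasts occur at multiples of $h$, whatever the levels, and Lemma \ref{lemround} applies at the follower's own level. Levels are again bounded by $d^*$. Once a follower's level is constant, its tests succeed, and the induction in Theorem \ref{thm1} applies. Each agent has at most $2\le\rho h$ events per round, all at multiples of $\delta_{d^*}$.

Under (V3), $\ell_{d[k]}\ge L$ for large $k$. Both estimates of Lemma \ref{lemround} then hold in round $k$ with a constant at most $k$. In the induction, this only increases the exponent $\alpha$. The counts per round are those of Theorem \ref{thm2}. An event at a time $t$ in round $k$ is followed by a gap of at least $\delta_{d[k]}$, which is at least $\omega(t)$ for large $k$.
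\hfill$\blacksquare$
\end{pf}

\subsection{The Unsolvable Case}
Note that $\nu=1$ means $\operatorname{rank}[B,AB]=\operatorname{rank}B$. For all other pairs, the function $\omega$ in (V3) cannot be replaced by a constant. Let $t_1<t_2<\cdots$ be the leader's broadcast instants after $t_0=0$. In a self-triggered protocol the leader, which receives nothing, fixes $t_{k+1}\le\infty$ at time $t_k$ from its own history.

\begin{thm}\label{thm5}
Let $\nu\ge2$. Consider a leader and one follower with $x_1(0)-x_2(0)\notin\operatorname{im}B$. No protocol with a self-triggered leader achieves both consensus and $\inf_k(t_{k+1}-t_k)>0$ for every $f\in\mathcal F$, even if the infimum may depend on $f$.
\end{thm}

\begin{pf}
Suppose such a protocol exists. Put $\xi=x_1-x_2$ and $\Pi=I-P_1$. Since $\nu\ge2$, some unit vector $v\in\operatorname{im}B$ has $\gamma=\|\Pi Av\|>0$. Let $\psi=\Pi Av/\gamma$, so that $\psi^Tv=0$ and $\psi^TAv=\gamma$.

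We construct $f$ successively on the intervals $[t_k,t_{k+1})$, keeping $y_k=\|\Pi\xi(t_k)\|$ positive. The length $\Delta_k=t_{k+1}-t_k$ is known at $t_k$. Let $x_2,u_2$ be the follower's signals on this interval when $f$ is continued by zero. Take a solution of
\begin{equation}\label{hidden}
\dot\xi=A\xi-Bu_2+wv,\qquad |w|\le L_k\|\xi\|,
\end{equation}
and define
\[
f(t,x)=w(t)\,v\,\frac{\xi(t)^T(x-x_2(t))}{\|\xi(t)\|^2},
\]
with $f(t,\cdot)=0$ if $\xi(t)=0$. This map is matched and $L_k$-Lipschitz. It vanishes along $x_2$ and equals $wv$ along $x_2+\xi$. The follower receives no message inside the interval, so its signals are unchanged. Thus \eqref{hidden} describes the actual run.

\emph{Long intervals.} Suppose $\Delta_k\ge1/(1+t_k)$. Set
\[
L_k=\max\{2\|A\|^2/\gamma,\ 16/(\gamma\Delta_k^2)\}\ge2\|A\|,
\]
and measure time $s$ from $t_k$. Let $\xi^\pm$ solve \eqref{hidden} with $w=\pm L_k\|\xi^\pm\|$, and put
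\[
D=\xi^+-\xi^-,\quad \Omega(s)=L_k\int_0^s(\|\xi^+\|+\|\xi^-\|).
\]
Then $\dot D=AD+\dot\Omega v$ and $L_k\|D\|\le\dot\Omega$. Hence $\|D-\Omega v\|\le\|A\|\Omega/L_k$, which gives
\[
\psi^T\dot D\ge\gamma\Omega/2,\qquad \dot\Omega\ge(L_k-\|A\|)\Omega\ge\|A\|\Omega.
\]
From $\Pi\dot\xi^+=\Pi A\xi^+$ we get $\|\xi^+\|\ge y_k-\|A\|\Omega/L_k$, and so $\dot\Omega\ge L_ky_k-\|A\|\Omega$. Adding the two bounds on $\dot\Omega$ yields $\dot\Omega\ge L_ky_k/2$. Therefore
\[
\|\Pi D(s)\|\ge\psi^TD(s)\ge\gamma L_ky_ks^2/8.
\]
If $\Delta_k=\infty$, one of $\xi^\pm$ is unbounded, contradicting consensus. Otherwise $\|\Pi D(\Delta_k)\|\ge2y_k$, and we choose a sign for which $y_{k+1}\ge y_k$.

\emph{Short intervals.} Suppose $\Delta_k<1/(1+t_k)$. We take $L_k=1$ and $|w|\le1$, and require only $y_{k+1}>0$. If $w=0$ does not achieve this, let $\chi(t)=\psi^Te^{A(t_{k+1}-t)}v$. This analytic function is not identically zero, because $\dot\chi(t_{k+1})=-\gamma$. Take $w=\varepsilon\chi$ on a short initial subinterval where $\xi$ stays away from zero, and $w=0$ afterwards. For small $\varepsilon>0$ this is admissible, and it changes $\psi^T\xi(t_{k+1})$ by $\varepsilon\int\chi^2>0$.

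\emph{The whole run.} If the $t_k$ have a finite limit, all but finitely many intervals are short, so $w$ is bounded and we extend it by zero. In every case $w$ is locally bounded. The map $\tilde f(t,x)=w(t)v$ belongs to $\mathcal F_0$ and gives the leader the same trajectory, hence the same instants $t_k$. Our hypothesis, applied to $\tilde f$, gives $\inf_k\Delta_k>0$.

Consequently $t_k\to\infty$, the $L_k$ are bounded, and all but finitely many intervals are long. The constructed $f$ thus belongs to $\mathcal F$, while $y_k$ is positive and eventually nondecreasing. This contradicts consensus.
\hfill$\blacksquare$
\end{pf}

\section{Examples and Discussions}\label{s6}
First consider harmonic oscillators under the undirected-graph protocol of \cite{CLLD}. Its triggering rule enforces
\[
\|K(x_i(t)-x_i(t^i_k))\|^2\le\gamma_i\varepsilon_i(0)e^{-k_it}
\]
between events, in the notation of that paper. Give all agents the same parameters and the same nonzero initial state. They trigger together, their inputs vanish, and $Kx_i$ is a nonzero sinusoid. The number of events in one period starting at time $t$ is then at least a positive multiple of $e^{k_it/2}$. Under Steps 1--4, the same agents have an event rate of at most $\rho$.

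Next consider scalar agents $\ddot y_i=u_i+\varphi(t,y_i,\dot y_i)$, such as identical pendulums with unknown stiffness, damping and common forcing. Here $\nu=2$. If $y$ and $v$ are the sampled position and velocity relative to the parent, a block \eqref{control} applies the two inputs
\[
-\frac y{\delta^2}-\frac{3v}{2\delta}\qquad\text{and}\qquad\frac y{\delta^2}+\frac v{2\delta},
\]
each for a time $\delta$. Theorems \ref{thm1} and \ref{thm2} hold for every $\varphi$ that is globally Lipschitz in the state, in the sense of \eqref{class}.

The improvements have costs. Inputs can be of order $\delta^{-\nu}$ times the sampled error, so a low event rate requires large amplitudes, and transients may grow along the tree. Measurement noise or differences between the agents could cause spurious test failures and are not covered. The output-feedback results of \cite{CLLD} are not extended here. Finally, \eqref{lower} and Theorem \ref{thm5} are proved only for self-triggered schedules.

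\section{Conclusion}\label{s7}
On fixed strongly connected graphs, with state feedback and a common clock, the FDCDCC problem is solvable for identical agents with an unknown triangular Lipschitz nonlinearity. Convergence is exponential, the event rate can be prescribed, and the dwell-time bound is independent of the network. For large $L$, this bound is optimal up to constants among self-triggered protocols. On leader-follower graphs with unknown $L$, such protocols can keep a positive dwell time on every graph exactly when $\operatorname{rank}[B,AB]=\operatorname{rank}B$. Output feedback, noise, and the optimal trade-off for general event-triggered schedules remain to be studied.

\section*{Appendix A. The lemmas in Section \ref{s3}}
Put $A_0=\sum_{m=1}^{\nu-1}P_{m+1}AP_m$.

\begin{lem}\label{lemdead}
There is a matrix function $F(s)$, constant on each $[l,l+1)$, $l=0,\dots,\nu-1$, such that every solution of $\eta'=A_0\eta+BF(s)\eta(0)$ with $\eta(0)\in\mathcal R_\nu$ has $\eta(\nu)=0$.
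\end{lem}

\begin{pf}
We have $\mathcal R_{m+1}=\mathcal R_m+A\mathcal R_m$ and $A\mathcal R_{m-1}\subset\mathcal R_m$ for $m\ge1$. So $A_0$ maps $\operatorname{im}P_m$ onto $\operatorname{im}P_{m+1}$ for $m<\nu$. Hence $\sum_{l<\nu}A_0^l\operatorname{im}B=\mathcal R_\nu$, and $A_0^\nu=0$.

Let $\Phi=e^{A_0}$ and $E=\int_0^1e^{A_0s}ds$. The states reachable from zero in $\nu$ unit steps form the space $E\sum_{l<\nu}\Phi^l\operatorname{im}B$. Since $A_0=\log\Phi$ is a polynomial in $\Phi$ and $(\Phi-I)^\nu=0$, each power of $A_0$ is a linear combination of $I,\dots,\Phi^{\nu-1}$. Also, $E$ is invertible and preserves $\mathcal R_\nu$. The reachable space is therefore $\mathcal R_\nu$. Choose inputs, linear in $\eta(0)$, that reach $-\Phi^\nu\eta(0)$.
\hfill$\blacksquare$
\end{pf}

\begin{lem}\label{lemround}
There is a power of two $a\ge2$, depending only on $A,B,\mu$, with the following property. Let $\ell,h\ge1$ and $q\ge2\nu^2$, and put
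\[
\delta=2^{-q}/(a\ell),\qquad r=\nu-1+\lceil\nu a\ell h/q\rceil.
\]
Then $r\nu\delta<h$. Let $\xi$ satisfy \eqref{pair} on $[0,h]$, where $u_i$ consists of $r$ consecutive blocks \eqref{control} followed by zero. For every $L$ there is a constant $\kappa'$, independent of the solution, such that
\begin{equation}\label{inter}
\sup_{[0,h)}(\|\xi\|+\|u_i\|)\le\kappa'\Big(\|\xi(0)\|+\int_0^h\|Bu_j\|\Big).
\end{equation}
There is also a constant $\kappa$, depending only on $A,B,\mu,\ell,h,q$, such that for $L\le\ell$ one can take $\kappa'=\kappa$, and
\begin{equation}\label{contract}
\|\xi(h)\|\le e^{-\mu h}\|\xi(0)\|+\kappa J,
\end{equation}
where $J=\|P_{\rm u}\xi(0)\|+\int_0^h\|Bu_j\|$.
\end{lem}

\begin{pf}
From $r\le\nu+\nu a\ell h/q$ we get $r\nu\delta\le2\nu^22^{-q}h<h$. By \eqref{pair}, $\|g\|\le\nu L\|\xi\|$. Gronwall's inequality, applied on each block and on the idle part, gives \eqref{inter} with a constant that is nondecreasing in $L$.

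Let $L\le\ell$. Below, $O(J)$ denotes a term bounded by $J$ times a constant depending only on $A,B,\mu,\ell,h,q$. By \eqref{unc}, $P_{\rm u}\xi=O(J)$ on $[0,h]$.

For a block starting at $t'$, put $\eta(s)=S_\delta\xi(t'+\delta s)$, $0\le s\le\nu$. With $P_0=0$, we have $P_mA=P_mAP_{m-1}+P_mAQ_m$. Hence
\[
\eta'=A_0\eta+BF(s)\eta(0)+\sigma-\delta Bu_j,
\]
where
\[
\sigma=\delta\sum_{m=1}^\nu\delta^{1-m}(P_mAQ_m\xi+P_mg).
\]
Since $\delta\le1$, we have $\delta^{1-m}\|Q_m\xi\|\le\|\eta\|+\delta^{1-\nu}\|P_{\rm u}\xi\|$. Together with \eqref{pair}, this gives
\[
\|\sigma\|\le\nu(\|A\|+1)\,\delta\ell\,\|\eta\|+O(J).
\]
As $\delta\ell\le1$, Gronwall's inequality yields $\sup\|\eta\|\le a_1\|\eta(0)\|+O(J)$. By Lemma \ref{lemdead},
\[
\eta(\nu)=\int_0^\nu e^{A_0(\nu-s)}(\sigma-\delta Bu_j)\,ds,
\]
and so $\|\eta(\nu)\|\le a_2\delta\ell\|\eta(0)\|+O(J)$. The constants $a_1,a_2$ depend only on $A,B$ and the fixed gain $F$. Choose a power of two
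\[
a\ge\max\{a_2,\ 2(\|A\|+\nu+\mu)\}.
\]
Then $a_2\delta\ell\le2^{-q}$.

For every $\xi$ we have $\|S_\delta\xi\|\le\delta^{1-\nu}\|\xi\|$ and $\|\xi\|\le\|S_\delta\xi\|+\|P_{\rm u}\xi\|$. After $r$ blocks, therefore,
\[
\|\xi(r\nu\delta)\|\le2^{-qr}\delta^{1-\nu}\|\xi(0)\|+O(J).
\]
Apart from another term $O(J)$, the idle part multiplies the norm by at most
\[
e^{(\|A\|+\nu\ell)h}\le e^{-\mu h}2^{a\ell h}.
\]
Finally, $a\ell\le2^{a\ell h}$, so
\[
2^{a\ell h}\,2^{-qr}\,\delta^{1-\nu}\le2^{\nu a\ell h-q(r-\nu+1)}\le1.
\]
This proves \eqref{contract}. Enlarge $\kappa$, if necessary, so that it also serves in \eqref{inter}.
\hfill$\blacksquare$
\end{pf}

\section*{Appendix B. The lemma in Section \ref{s4}}
Fix $\zeta_0\ne0$ and $b\in\operatorname{im}B$. A \emph{plan} is a pair $(\zeta,g)$ on $[0,\infty)$ with
\[
\dot\zeta=A\zeta+b+g,\qquad\zeta(0)=\zeta_0,
\]
where $g$ is measurable, $g(t)\in\operatorname{im}B$ and $\|g\|\le L\|\zeta\|$.

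\begin{lem}\label{lemplan}
Let $M=L-\|A\|>0$ and $M\ge6\|A\|$.
\begin{itemize}
\item[(a)] There is a plan with $\|\zeta(t)\|\ge e^{3Mt/4-6}\|\zeta_0\|$ for all $t\ge8/M$.
\item[(b)] For each $\Delta\in(0,8/M]$, there is a plan with $\|\zeta(\Delta)\|\ge M\Delta\|\zeta_0\|/32$.
\end{itemize}
\end{lem}

\begin{pf}
By scaling, assume $\|\zeta_0\|=1$. Take $g=-P_1A\zeta+w$ with $w\in\operatorname{im}B$. This is admissible whenever $\|w\|\le M\|\zeta\|$, and it gives
\[
\dot\zeta=(I-P_1)A\zeta+b+w,\qquad P_1\dot\zeta=b+w.
\]

(a) We choose a unit vector $v\in\operatorname{im}B$ and write $y=v^T\zeta$. If $\|b\|\ge M/4$, take $v=b/\|b\|$ and $w=0$ on $[0,8/M]$. Then $y(8/M)\ge1$.

If $\|b\|<M/4$, take $v$ with $v^T\zeta_0\ge0$, and $w=-b+Mv/4$ on $[0,8/M]$. Then $y(t)\ge Mt/4$ and
\[
\frac d{dt}\|\zeta\|^2\ge-2\|A\|\|\zeta\|^2.
\]
So $\|\zeta\|\ge e^{-1/3}>1/2$ on $[0,2/M]$, and $\|\zeta\|\ge y\ge1/2$ on $[2/M,8/M]$. As $\|w\|\le M/2$, this choice is admissible, and again $y(8/M)\ge1$.

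In both cases $v^Tb\ge-M/4$. After time $8/M$, take $w=Myv$. Then $\dot y\ge My-M/4$, so $y$ stays at least $1$ and $\dot y\ge3My/4$. This proves (a).

(b) If $\|b\|\Delta\ge2$, then $w=0$ gives $\|\zeta(\Delta)\|\ge1$. Otherwise take a unit vector $v\in\operatorname{im}B$, with $w=\pm Mv/2$ on $[0,\Delta/16]$ and $w=0$ afterwards. While $\|\zeta-\zeta_0\|\le1/2$,
\[
\|\dot\zeta\|<\frac32\|A\|+\frac2\Delta+\frac M2\le\frac8\Delta.
\]
Hence $\|\zeta\|\ge1/2$ on $[0,\Delta/16]$, and both signs are admissible. The two values of $P_1\zeta(\Delta)$ differ by $M\Delta v/16$, so one of them has norm at least $M\Delta/32$.
\hfill$\blacksquare$
\end{pf}

\end{document}
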